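\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.0in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand\N{\mathbb N}
\newcommand\PP{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\T{\mathbb T}
\newcommand\Ind{\boldsymbol 1}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\PR}[1]{\PP\left(#1\right)}
\newcommand{\EX}[1]{\E\left[#1\right]}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{An elementary proof of the negative moment bound for the CREM partition function at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

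\begin{abstract}
Ho proved that, below the critical inverse temperature $\beta_c$ and under regularity conditions on the covariance function, every negative moment of the normalized partition function of the continuous random energy model (CREM) stays bounded as the depth $N$ grows. We give a short, self-contained proof that uses only independence and the inequalities of Jensen and H\"older. It bounds the partition function from below by the contribution of a single subtree, the one closest to the root whose own partition function is at least half of its mean. The proof works for every $N$ and every $0\leq\beta<\beta_c$, and the only regularity it needs is that the concave hull of the covariance function has a finite slope at the origin.

\paragraph{MSC2020 subject classifications:} 60K35; 60G15; 60J80.
\end{abstract}

\section{Introduction}

The continuous random energy model (CREM) of Bovier and Kurkova \cite{BK}, which goes back to Derrida and Spohn \cite{DS}, is a Gaussian branching random walk whose variance changes with time. For $N\in\N$, let $\T_N$ be the rooted binary tree of depth $N$. We write $\abs{v}$ for the depth of a vertex $v$, $u\geq v$ when $u$ equals $v$ or descends from it, and $v\wedge w$ for the deepest common ancestor of $v$ and $w$. Given a function $A$ on $[0,1]$, the CREM is the centered Gaussian family $(X_v)_{v\in\T_N}$ with
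\[
\EX{X_vX_w}=N\cdot A\left(\frac{\abs{v\wedge w}}{N}\right).
\]
Its partition function at inverse temperature $\beta\geq0$, and the normalized version of it, are
\[
Z_{\beta,N}\coloneqq\sum_{\abs{u}=N}e^{\beta X_u},
\qquad
W_{\beta,N}\coloneqq\frac{Z_{\beta,N}}{\EX{Z_{\beta,N}}}.
\]
Ho \cite{Ho} showed that at high temperature $W_{\beta,N}$ is so rarely small that each of its negative moments is bounded in $N$. The purpose of this note is to prove that theorem by a short and elementary argument.

\subsection{Main result}

Let $\hat A$ be the concave hull of $A$, that is, the smallest concave function on $[0,1]$ lying above $A$, and let $\hat A'(0)$ be its right derivative at $0$.

\begin{assumption}\label{ass}
The function $A$ is non-decreasing, $A(0)=0$, $A(1)=1$, and $\hat A'(0)<\infty$.
\end{assumption}

Since $\hat A$ is concave and vanishes at $0$, we have
\begin{equation}\label{eq:linear}
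A(x)\leq\hat A'(0)\,x,\qquad x\in[0,1].
\end{equation}
The high temperature regime is the range $0\leq \beta<\beta_c$, where
\[
\beta_c\coloneqq\sqrt{2\log 2/\hat A'(0)}
\]
is the critical point identified in \cite{BK}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $0\leq\beta<\beta_c$ and $s>0$. There is a finite constant $C$, depending only on $\beta/\beta_c$ and $s$, such that for every $N\in\N$,
\[
\EX{(Z_{\beta,N})^{-s}}\leq C\,\EX{Z_{\beta,N}}^{-s}.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~1.3 of \cite{Ho}. There, $N$ is taken large, and $A$ is also required to have a H\"older continuous derivative near $0$. The reverse inequality holds with constant $1$ by Jensen's inequality.
\end{remark}

\subsection{Related models and earlier proofs}

For multiplicative cascades, or equivalently homogeneous branching random walks, negative moments of the limit of $W_{\beta,N}$ were obtained from its fixed point equation by Molchan \cite{Molchan} and Liu \cite{Liu}. For Gaussian multiplicative chaos, see Garban, Holden, Sep\'ulveda and Sun \cite{GHSS}. The closest work to ours is Ho's proof for the CREM \cite{Ho}. It first shows, by truncated first and second moment estimates, that every subtree rooted at depth $O(\log N)$ carries at least half of its expected mass with a probability bounded away from zero. It then improves this bound one level at a time, by a bootstrap adapted from Benjamini and Schramm \cite{BS}.

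Two general Gaussian tools also lead to Theorem~\ref{thm:main}. First, by \eqref{eq:linear}, Kahane's convexity inequality \cite{Kahane} reduces it to the homogeneous case, where one can quote Molchan's theorem. Second, Chen's Gaussian convexity theorem \cite{Chen}, which is proved through a stochastic control representation, gives
\[
\EX{(W_{\beta,N})^{-s}}\leq\EX{(W_{\beta,N})^{p}}^{\frac{s(s+1)}{p(p-1)}},\qquad p>1;
\]
see \cite[Theorem~1.1]{LX}, and \cite[Proposition~2.4]{CNZ} for its use on directed polymers. This second route gives a better dependence on $s$ than ours, but it needs a moment bound such as Lemma~\ref{lem:moment} in addition to Chen's theorem. We use none of these results: once that moment bound is proved, the rest consists of one application of H\"older's inequality and one of Cauchy--Schwarz.

\subsection{Proof strategy}

Call a vertex \emph{good} if the subtree below it carries at least half of its expected mass. The main observation is that no uniform lower bound on the probability of being good is needed. There are $2^k$ independent subtrees at depth $k$, so this probability may decay exponentially in $k$, at any rate smaller than $\log 2$. A crude estimate based on \eqref{eq:linear} gives such a rate as soon as $\beta<\beta_c$. The depth $\tau$ of the first good vertex then has a doubly exponential tail, whereas keeping only the subtree of that vertex costs a factor that is merely exponential in $\tau$. This removes the truncation, the bootstrap and the smoothness conditions on $A$.

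The individual ingredients are classical. The recursion for a moment of order $p\in(1,2]$ is a variant of the one of Kahane and Peyri\`ere \cite{KP}. Lee and Wu \cite[Section~3.2]{LW} derive tail bounds for the CREM from such moments, under a condition on $\sup A'$. Combining a Paley--Zygmund inequality with the independence of subtrees is also the scheme of \cite{Ho}, and counting independent subtrees to bound small value probabilities is the theme of M\"orters and Ortgiese \cite{MO}.

\paragraph{Outline.} Section~\ref{sec:initial} bounds from below the probability that a vertex is good. Section~\ref{sec:proof} deduces Theorem~\ref{thm:main}.

\section{Initial estimate for the partition function of a subtree}\label{sec:initial}

From now on, Assumption~\ref{ass} holds and $0\leq\beta<\beta_c$. Put
\[
b\coloneqq\tfrac12\beta^2\hat A'(0)=(\beta/\beta_c)^2\log 2<\log 2 .
\]
Fix $p\in(1,2]$, depending only on $b$, such that
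\[
\lambda\coloneqq 2e^{-pb}>1 .
\]

By the form of the covariance, $X$ vanishes at the root, and its increments along the edges of $\T_N$ are independent, with a law that depends only on the depth of the edge. For $v\in\T_N$, define
\[
M_v\coloneqq\frac{e^{\beta X_v}}{\EX{e^{\beta X_v}}},
\qquad
W_v\coloneqq 2^{-(N-\abs{v})}\sum_{u\geq v,\ \abs{u}=N}\frac{M_u}{M_v}.
\]
The variable $W_v$ has mean $1$ and depends only on the increments below $v$. Hence it is independent of $M_v$, and the variables $(W_v)_{\abs{v}=k}$ are i.i.d.\ for each $k$. It equals $W_{\beta,N}$ at the root and $1$ at the leaves. The Gaussian moment generating function and \eqref{eq:linear} give, for $\abs{v}=k$ and all real $r\notin(0,1)$,
\begin{equation}\label{eq:M}
1\leq\EX{M_v^{r}}=\exp\left(\tfrac12 r(r-1)\beta^2 N A(k/N)\right)\leq e^{r(r-1)bk}.
\end{equation}

\begin{proposition}\label{prop:good}
There is a constant $c>0$, depending only on $b$, such that for all $N\in\N$ and $v\in\T_N$,
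\[
\PR{W_v\geq 1/2}\geq c\,e^{-pb\abs{v}}.
\]
\end{proposition}

\subsection{Moment estimate}

\begin{lemma}\label{lem:moment}
For all $N\in\N$ and $v\in\T_N$, we have $\EX{W_v^p}\leq e^{p(p-1)b\abs{v}}/(1-\lambda^{1-p})$.
\end{lemma}

\begin{proof}
Let $Y_v\coloneqq M_vW_v$, which is the average of $M_u$ over the leaves $u\geq v$, and write $y_k\coloneqq\EX{Y_v^p}$ for $\abs{v}=k$. If $k<N$ and $v_0,v_1$ are the children of $v$, then $Y_v=(Y_{v_0}+Y_{v_1})/2$. Since $0<p-1\leq1$,
\[
Y_v^p\leq 2^{-p}\,(Y_{v_0}+Y_{v_1})\left(Y_{v_0}^{p-1}+Y_{v_1}^{p-1}\right).
\]
Given $M_v$, the variables $Y_{v_0}$ and $Y_{v_1}$ are independent with mean $M_v$. By Jensen's inequality, each of the two cross terms $Y_{v_0}Y_{v_1}^{p-1}$ and $Y_{v_1}Y_{v_0}^{p-1}$ therefore has expectation at most $\EX{M_v^p}$. Using \eqref{eq:M}, and $Y_v=M_v$ at the leaves, we get
\[
y_k\leq e^{p(p-1)bk}+2^{1-p}y_{k+1}\quad(k<N),
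\qquad
y_N\leq e^{p(p-1)bN}.
\]
Iterating,
\[
y_k\leq\sum_{j\geq0}2^{(1-p)j}e^{p(p-1)b(k+j)}
=e^{p(p-1)bk}\sum_{j\geq0}\lambda^{(1-p)j}
=\frac{e^{p(p-1)bk}}{1-\lambda^{1-p}}.
\]
Finally, $y_k=\EX{M_v^p}\EX{W_v^p}\geq\EX{W_v^p}$ by independence and \eqref{eq:M}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:good}}

Since $\EX{W_v}=1$, H\"older's inequality gives
\[
\frac12\leq\EX{W_v\Ind_{\{W_v\geq1/2\}}}\leq\EX{W_v^p}^{1/p}\,\PR{W_v\geq1/2}^{(p-1)/p}.
\]
Inserting Lemma~\ref{lem:moment} proves the claim with $c=\left(2^{-p}(1-\lambda^{1-p})\right)^{1/(p-1)}$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $\tau$ be the smallest depth of a vertex $v$ with $W_v\geq1/2$. The leaves have this property, so $\tau\leq N$. For $0\leq k\leq N$, Proposition~\ref{prop:good} and the independence of the $2^k$ variables $(W_v)_{\abs{v}=k}$ yield
\begin{equation}\label{eq:tau}
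\PR{\tau>k}\leq\left(1-c\,e^{-pbk}\right)^{2^k}\leq e^{-c\lambda^k}.
\end{equation}

For any vertex $v$, keeping only the leaves $u\geq v$ in the partition function shows that $W_{\beta,N}\geq2^{-\abs{v}}M_vW_v$. On the event $\{\tau=k\}$, some $v$ of depth $k$ thus satisfies $W_{\beta,N}\geq2^{-k-1}M_v$. Consequently,
\[
(W_{\beta,N})^{-s}\leq 2^s+\sum_{k=1}^{N}2^{s(k+1)}\sum_{\abs{v}=k}M_v^{-s}\,\Ind_{\{\tau>k-1\}},
\]
where the first term accounts for $\tau=0$. Take expectations and apply the Cauchy--Schwarz inequality to each term. By \eqref{eq:M} with $r=-2s$ and by \eqref{eq:tau},
\[
\EX{(W_{\beta,N})^{-s}}\leq 2^s+\sum_{k=1}^{\infty}2^{s(k+1)}\,2^k\,e^{s(2s+1)bk}\,e^{-c\lambda^{k-1}/2}\eqqcolon C .
\]
The series converges because $\lambda>1$, and it depends only on $b=(\beta/\beta_c)^2\log2$ and $s$. This proves the theorem.\qed

\begin{remark}
The Gaussian law was used only through \eqref{eq:M} for the two exponents $r=p$ and $r=-2s$. The same bound on the negative moment of order $s$ therefore holds whenever $M_v$ is the product, along the path from the root to $v$, of independent positive weights of mean one, identically distributed within each level, such that $\EX{M_v^r}\leq e^{r(r-1)b\abs{v}}$ for these two exponents, with $p\in(1,2]$ and $0\leq pb<\log 2$.
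\end{remark}

\end{document}
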